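# Lower Bounds for Simulating Sigmoidal Networks with Unnested Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

The VC dimension bounds of Karpinski and Macintyre are quadratic in the number of exponentials, and a change of variables can sometimes lower that number. We let the inputs and weights of a network be re-encoded by arbitrary maps, chosen afresh for each finite sample. We then ask for a fixed quantifier-free formula, polynomial in the codes and in $q$ exponentials of polynomials, that reproduces the network's decisions. For one hidden layer of $h\ge2$ sigmoid units on at least $3h+1$ real inputs, the least possible $q$ is exactly $h$. For two hidden layers of two units on at least seven real inputs, no $q$ suffices.

## Introduction

Karpinski and Macintyre [KM95] proved polynomial bounds for the VC dimension of networks with activation $\sigma(z)=1/(1+e^{-z})$. Their leading term is quadratic in the number of exponentials, whereas the bound of Goldberg and Jerrum [GJ95] charges only logarithmically for polynomial degree. This suggests a way to improve [KM95]:

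> Can exponentials be traded for polynomials by re-encoding the inputs and the weights?

Sometimes they can. Section 2.6 of [KM95] treats $s$ terms of degree $d$ in $\ell$ weights and $q$ exponentials of linear functions. If these functions are jointly linear in inputs and weights, each exponential factors. Taking the factors as new variables gives $O((\ell+q)\log(2ds))$ by [GJ95], with no quadratic term. Bartlett and Williamson [BW96] remove all exponentials from a network with one hidden layer and bounded integer inputs.

We show that for real inputs the answer is negative, as long as the new formula has no nested exponentials. Its degree and number of variables may be arbitrarily large.

- One hidden layer of $h\ge2$ sigmoid units on $n\ge3h+1$ inputs needs exactly $h$ exponentials (Theorem 14).
- Two hidden layers of two units on $n\ge7$ inputs cannot be simulated with any number of unnested exponentials (Theorem 15). In particular, no single hidden layer of fixed width simulates them.

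Thus width and depth leave a trace in the finite sign patterns of a network. Both results come from a rigidity theorem (Theorem 12), which turns an arbitrary re-encoding into a formula in the original first-layer sums. They are not lower bounds on the VC dimension itself, for which see Koiran and Sontag [KS97].

Our simulations resemble the reductions of Pitt and Warmuth [PW90], without efficiency requirements, and Walsberg's trace definitions [W25]. The closest earlier lower bounds concern sign-rank, where the simulating formula is one bilinear inequality; see [F02], [BES02], [HHPTZ22] and [BJ26]. We know of no earlier lower bound of this kind against formulas containing exponentials.

The proof borrows a preparation device from Denef and van den Dries [DD88] and the energy increment of Frieze and Kannan [FK99]. Lemma 7 is a sparse analogue of regularity for bounded VC dimension [LS10]. Lemma 10 uses the classical differencing argument for Fréchet's functional equation.

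## 1 Preliminaries

A *class* is a relation $R(x,y)$ between inputs and weights. A *$q$-exponential formula* $\Phi(u,v)$ is a Boolean combination of sign conditions on real polynomials in
$$u,\ v,\ e^{\Lambda_1(u,v)},\dots,e^{\Lambda_q(u,v)},$$
where the $\Lambda_l$ are real polynomials.

*Definition.* $\Phi$ *simulates* $R$ if, for any finite sets of inputs and of weights, there are maps $x\mapsto u(x)$ and $y\mapsto v(y)$ on them with $R(x,y)\Leftrightarrow\Phi(u(x),v(y))$. The *exponential rank* of $R$ is the least $q$ for which such a $\Phi$ exists, or $\infty$.

A bound for the VC dimension of $\Phi$ holds for every class that it simulates.

Let $Y$ be the space of affine maps $y(x)=Ax+b$ from $\mathbf R^n$ to $\mathbf R^m$. For $S\subseteq\mathbf R^m$, let $\mathcal C_n(S)$ be the class $y(x)\in S$. Here $y$ is the first layer of a network, and $S$ describes the rest.

A *kernel* is a real Borel function on $\mathbf R^n\times Y$. It has *rank* at most $D$ if it is a sum of $D$ products $\alpha(x)\beta(y)$. A *scale* is one such product with $\alpha,\beta>0$. The *cross-ratios* of a matrix are the numbers $|X_{ij}X_{i'j'}/(X_{ij'}X_{i'j})|$ with $i<i'$, $j<j'$.

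Besides textbook facts we use three results.

**Theorem 1** ([W96], [L92]). If $f(u,v)$ is built from variables and real constants by $+,-,\cdot,\exp$, the family of sets $\{u:f(u,v)>0\}$ has finite VC dimension.

**Theorem 2** ([D78]). For every probability measure, a family of measurable sets of VC dimension at most $d$ has an $\varepsilon$-net in $L^1$ of size bounded in terms of $d$ and $\varepsilon$.

**Theorem 3** ([A71]). Let $f_1,\dots,f_k$ be analytic functions on a connected real analytic manifold, linearly independent over $\mathbf Q$ modulo constants. The transcendence degree of $\mathbf R(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ is at least $k$ plus the generic rank of $df_1,\dots,df_k$.

## 2 The Main Result

Fix $m\ge1$ and $n\ge\max(3m+1,2m+3)$. Constants may depend on $m$ and $n$.

Inside any simulation of $\mathcal C_n(S)$ we shall find an array of inputs and weights on which the relevant quantities depend, in the limit, only on $y(x)$. A rank bound then forces their leading terms to be polynomials.

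### 2.1 Limits of analytic matrices

Sums of exponentials may cancel to very high order. The next lemma controls what is left after rescaling.

**Lemma 4.** Let $U\subset\mathbf R^a$ be compact, and let $G$ be an analytic map from a neighbourhood of $U\times\{0\}\subset\mathbf R^a\times\mathbf R^k$ to $\mathbf R^d$. There is $B=B(G,U)$ with the following property. Suppose that a sequence of matrices of any fixed size, with entries
$$\alpha_i\langle G(u_i,v_j),w_j\rangle\qquad(\alpha_i\in\mathbf R,\ u_i\in U,\ w_j\in\mathbf R^d),$$
converges to $X$, while every $v_j\to0$. Then $\operatorname{rank}X\le B$.

*Proof.* We may pass to subsequences, and split the rows or columns into boundedly many groups. The case $k=0$ is clear. Two steps complete an induction on $k$.

*From $d=1$ to all $d$, with the same $k$.* Let $V_j$ be the column space of the matrix with rows $\alpha_iG(u_i,v_j)$. We may assume that $V_j$ converges to a subspace $\bar V_j$, which contains column $j$ of $X$. After splitting into $2^d$ groups, the same $e$ of the $d$ columns form a basis of each $V_j$. The case $e=0$ is trivial.

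The unit Plücker vector of $V_j$ has coordinates
$$\alpha_{i_1}\cdots\alpha_{i_e}\,\Delta(u_{i_1},\dots,u_{i_e},v_j)\,\beta_j,$$
where $\Delta$ is a fixed analytic determinant. By the scalar case, the Plücker vectors of the $\bar V_j$ span a space of bounded dimension. Choose a basis among them, and let $V$ be the sum of the corresponding subspaces. All these vectors lie in $\bigwedge^eV$, so every $\bar V_j$ lies in $V$.

*From $k-1$ and all $d$ to $k$ and $d=1$.* By compactness we may work near one point $u_0$. Write $G=\sum c_\gamma(u)v^\gamma$. In the Noetherian ring of analytic germs at $(u_0,0)$, the ideal $\mathfrak a$ generated by the $c_\gamma v^\gamma$ is generated by those with $|\gamma|\le L$, for some $L$. Comparing coefficients of $v^\gamma$ shows that the others lie in $(v)\mathfrak a$. By Krull's intersection theorem so does their sum. Hence
$$G=\sum_{|\gamma|\le L}c_\gamma(u)v^\gamma\bigl(1+H_\gamma(u,v)\bigr),\qquad H_\gamma(u,0)=0.$$

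Absorb the length of the vector $(c_\gamma(u_i))$ into $\alpha_i$, and treat its direction as a further parameter in a sphere. Looking at the lowest-order terms in $v$, we have reduced to the case that $G(u,\cdot)$ is never identically zero.

Localize again. After a linear change of $v$, Weierstrass preparation writes $G$ as a unit $E(u,v)$ times a polynomial in the last coordinate of $v$, with coefficients analytic in the remaining variables. The limit of $E(u_i,v_j)$ is nonzero and independent of $j$, so it does not affect the rank. Absorb the powers of the last coordinate into $w_j$ and apply the case $k-1$. □

**Lemma 5.** Given $t,D$, there are $B\ge2$, $K$, $\Gamma$ and $\varepsilon_0>0$ as follows. Consider matrices $X=\sum_{j\le t}M_je^{H_j}$, with entrywise operations, where all $M_j,H_j$ have rank at most $D$.

(a) A limit of such matrices, along which all $H_j\to0$, has rank at most $B$.

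(b) Suppose $X$ is $K\times K$ with no zero entry, and all entries of the $H_j$ lie in $[-\varepsilon_0,\varepsilon_0]$. Then some $3\times3$ submatrix has all its cross-ratios in $[1/\Gamma,\Gamma]$.

*Proof.* (a) Choose a basis of maximal volume among the rows of $H_j$. This writes its entries as inner products of row parameters in $[-1,1]^D$ with column parameters tending to $0$. Factor the $M_j$ too, and normalize their row parameters by a common $\alpha_i$. Lemma 4 applies.

(b) Colour a $2\times2$ submatrix according as its cross-ratio is below, in, or above $[1/\Gamma,\Gamma]$. By the product Ramsey theorem, for suitable $K$ there is a monochromatic square submatrix of order $B+1$.

If (b) fails for all $\Gamma,\varepsilon_0$, we get such submatrices with $H_j\to0$ and, after possibly reversing the columns, all cross-ratios tending to $\infty$. Scale rows and columns so that $|X_{ii}|=1$ and $|X_{i,i+1}|=|X_{i+1,i}|$. These neighbouring entries tend to $0$. For $i<l$ we have $|X_{i,l+1}|\le|X_{il}X_{l,l+1}|$, and likewise below the diagonal. So a subsequence tends to a nonsingular diagonal matrix, contradicting (a). □

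### 2.2 Incidences and hexagons

Let $I=\{(x,y):y(x)=0\}$, with coordinates $(x,A)$.

Choose a standard Gaussian $o\in\mathbf R^n$ and an independent uniform unit vector $e$. Call $\mathcal L=(o,e)$ a *line*. Given $\mathcal L$, draw independently
$$x=o+se,\qquad y(\cdot)=A(\cdot-o),$$
where $s$ is standard Gaussian and the rows of $A$ are independent standard Gaussians in $e^\perp$. Let $\nu$ be the law of $(x,y)\in I$.

We repeatedly use this fact. A matrix with $r$ independent Gaussian rows in a uniformly random subspace of dimension at least $r$ has law equivalent to Lebesgue measure. Indeed, the law is rotation invariant, and the Gram matrix has a positive Wishart density. In particular $\nu$ is equivalent to Lebesgue measure in $(x,A)$.

A *hexagon* consists of $x_i,y_i$, $i\in\mathbf Z/3$, whose six *edges* $(x_i,y_i)$, $(x_i,y_{i+1})$ lie in $I$. We use the following laws.

- For $\mathcal H_0$, draw all six vertices independently given $\mathcal L$.
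- For $\mathcal H_\tau$, then add to each $x_i$ an independent standard Gaussian in $\ker A_i\cap\ker A_{i+1}$, multiplied by $\tau$.
- For $\mathcal H_*$, draw $(x_1,y_1)$ from $\nu$ and an independent standard Gaussian tuple $\omega=(y_3,A_2,g,g')$. Put $y_2(\cdot)=A_2(\cdot-x_1)$. Let $x_2,x_3$ be the orthogonal projections of $g,g'$ onto $\{y_2=y_3=0\}$ and $\{y_3=y_1=0\}$.

The last law has the following property.

$(*)$ For fixed $\omega$, the pair $(x_1,y_1)$ has law $\nu$, the vertices $y_2,x_2$ depend only on $x_1$, and $x_3$ depends only on $y_1$.

**Lemma 6.** (a) The expectation of $\prod_if_i(x_i,y_i,y_{i+1})$ under $\mathcal H_\tau$ tends to that under $\mathcal H_0$ as $\tau\to0$, uniformly over complex Borel functions with $|f_i|\le1$.

(b) For $\tau>0$, $\mathcal H_\tau$ is absolutely continuous with respect to $\mathcal H_*$.

*Proof.* (a) Given $\mathcal L$ and the $y_i$, the expectation factors as $\prod F_i^\tau$. It suffices to show that $\mathbf E|F_1^\tau-F_1^0|^2\to0$ uniformly. Expanding the square gives expectations of $f_1(x,y_1,y_2)\overline{f_1(x',y_1,y_2)}$, where $x,x'$ are two points of the line, each possibly perturbed.

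Condition on $y_1,y_2$, and identify their common zero set isometrically with $\mathbf R^{n-2m}$, centred at its point nearest the origin. Then $o$ is standard Gaussian and $e$ is independent and uniform. So the unperturbed pair $(x,x')$ has a fixed density. A small independent perturbation changes it by $o(1)$ in $L^1$.

(b) As $3m\le n-1$, under both laws $(y_1,y_2,y_3)$ has a density. Given these, $(x_1,x_2,x_3)$ has a density on the product of the three flats. Under $\mathcal H_*$ both densities are positive almost everywhere. □

### 2.3 From lines to the whole space

On a line, the measure is a product. Hexagons carry information from these products to $\nu$.

**Lemma 7.** Given $d,\varepsilon$, there is $k$ as follows. Let $T\subseteq\mathbf R^n\times Y$ be Borel, with sections in $\mathbf R^n$ of VC dimension at most $d$. Then $\mathbf R^n$ and $Y$ have Borel partitions into at most $k$ parts such that $T$ differs from a union of products of parts by $\nu$-measure at most $\varepsilon$.

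*Proof.* Given two partitions, let $f$ be $1_T$ minus its conditional expectation on the products of parts. Put $\eta=\varepsilon/4$. If $\|f\|_2^2\le\eta$, round the conditional expectation and stop.

Otherwise $\langle f,1_T\rangle=\|f\|_2^2>\eta$. Given $\mathcal L$, Theorem 2 approximates $T$ within $\eta/2$ by $k_0=k_0(d,\eta)$ disjoint rectangles. So the conditional inner product is at most $\eta/2+k_0\|f\|_{\mathcal L}$, where $\|f\|_{\mathcal L}$ is the norm of the integral operator with kernel $f$ on this product space.

Under $\mathcal H_0$, the conditional mean of the product of $f$ over the six edges is $\operatorname{tr}\bigl((f^*f)^3\bigr)\ge\|f\|_{\mathcal L}^6$. Its mean is therefore at least $c=(\eta/2k_0)^6$. By Lemma 6(a), the mean under $\mathcal H_\tau$ is at least $c/2$, for some $\tau=\tau(c)>0$.

Approximate $d\mathcal H_\tau/d\mathcal H_*$ within $c/4$ in $L^1$ by a finite linear combination of products of six indicator functions, one for each vertex. This approximation depends only on $c$. Selecting one product and one $\omega$, we obtain from $(*)$
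$$|\mathbf E_\nu f(x,y)\alpha(x)\beta(y)|\ge c',\qquad|\alpha|,|\beta|\le1,$$
with $c'=c'(c)>0$. By linearity in each, $\alpha$ and $\beta$ may be taken $\pm1$-valued. Refining the partitions by them raises the squared norm of the conditional expectation by at least $c'^2$. This happens at most $c'^{-2}$ times. □

**Lemma 8.** Given $K,\Gamma,\varepsilon$, there are $k,C$ as follows. Let $g$ be Borel and nonzero on a Borel set $E_0\subseteq I$. Suppose every $K\times K$ matrix $(g(x_i,y_j))$ with all pairs in $E_0$ satisfies the conclusion of Lemma 5(b). Then there are $k$ scales such that, on $E_0$ outside a set of measure at most $\varepsilon$, one of them satisfies $e^{-C}\le|g|/w\le e^C$.

*Proof.* It suffices to show that, in any $E\subseteq E_0$ of measure at least $\varepsilon$, one scale works on a subset of measure bounded below. We can then remove that subset and repeat.

Put $L=\log|g|$ on $E_0$ and $L=0$ elsewhere. For a hexagon let
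$$\Delta=\sum_i\bigl(L(x_i,y_i)-L(x_i,y_{i+1})\bigr).$$
Draw $K$ inputs and $K$ weights independently given $\mathcal L$. By Jensen's inequality, all pairs lie in $E$ with probability at least $\varepsilon^{K^2}$. In a $3\times3$ submatrix, $\Delta$ is a sum of two logarithms of cross-ratios. So with $\mathcal H_0$-probability at least $\varepsilon^{K^2}/K^6$, all edges lie in $E$ and $|\Delta|\le2\log\Gamma$. Thus
$$\mathbf E_{\mathcal H_0}\bigl[1_{\text{all edges in }E}\;e^{-\Delta^2/2}\bigr]\ge c=c(K,\Gamma,\varepsilon)>0.$$

Since $e^{-\Delta^2/2}$ is an average of the characters $e^{\sqrt{-1}\,\theta\Delta}$, Lemma 6(a) gives the lower bound $c/2$ under some $\mathcal H_\tau$, $\tau=\tau(c)>0$. Choose $C$ with $e^{-C^2/2}\le c/4$. The event
$$(x_1,y_1)\in E,\qquad|\Delta|\le C$$
has $\mathcal H_\tau$-probability at least $c/4$. By Lemma 6(b) its $\mathcal H_*$-probability is at least some $c'(c)>0$, and this persists for some fixed $\omega$. By $(*)$ we then have $\Delta=L(x_1,y_1)-\log w(x_1,y_1)$ for a scale $w$. □

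### 2.4 Embedding a pattern

**Lemma 9.** There is a probability measure $\nu'\ll\nu$ as follows. Take finitely many $\xi_i\in\mathbf R^2$, finitely many affine maps $\pi:\mathbf R^2\to\mathbf R^m$, an integer $k$ and $\theta>0$. For all small $\delta>0$, and all Borel partitions of $\mathbf R^n$ and $Y$ into at most $k$ parts, there are random $x_i,y_\pi$ such that:

(a) $y_\pi(x_i)=\delta\pi(\xi_i)$;

(b) the law of each $(x_i,\,y_\pi-\delta\pi(\xi_i))$ is within $\theta$ of $\nu'$ in total variation;

(c) with probability at least $1-\theta$, all $x_i$ lie in one part and all $y_\pi$ lie in one part.

*Proof.* We use a standard continuity fact. Let $\Theta_\tau$ be a smooth family of maps from a manifold with a smooth probability density to a Euclidean space. If the image measure at $\tau=0$ has a density, the image measures converge to it in total variation. Indeed, by Sard's theorem $\Theta_0$ is a submersion almost everywhere. Complete it locally to a coordinate system, and use the change of variables formula and a partition of unity.

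Choose a *frame*: a standard Gaussian $o$ and, independently and uniformly, a unit vector $e$, an isometric embedding $W:\mathbf R^2\to\mathbf R^n$ and a $2m$-dimensional subspace $V$, mutually orthogonal. Put $\tau=\sqrt\delta$. For $\pi(\xi)=\eta\xi+\beta$, prescribe the conditional laws
$$x_i=o+se+\tau W\xi_i,\qquad y_\pi(\cdot)=(A_0+\tau\eta W^T)(\cdot-o)+\tau^2\beta,$$
where $s$ and the rows of $A_0$ are standard Gaussian, the latter in $V$. Then (a) holds for all $s,A_0$.

The inputs will be independent of the weights given the frame. At $\tau=0$ the pair $(x_i,A_0)$ has a density. Call its law $\nu'$; the continuity fact gives (b).

At $\tau=0$, two conditionally independent inputs have a joint density. So do two conditionally independent weights, since $\dim V=2m$. Let $p_\tau$ be the conditional probability that a given $x_i$, or $y_\pi$, lies in a given Borel set. Expanding the square and using the continuity fact, we get $\mathbf E(p_\tau-p_0)^2\to0$, uniformly in the set.

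Now draw a reference part from the conditional law of the inputs at $\tau=0$, and couple the part of each $x_i$ maximally to it. Do the same independently for the weights. This gives (c). □

### 2.5 A homogeneous array

Suppose from now on that a $q$-exponential formula $\Phi$ simulates $\mathcal C_n(S)$. Each of its terms has the form $\sum_\kappa M_\kappa e^{\kappa\cdot\Lambda}$, with $\kappa\in\mathbf Z^q$, polynomials $M_\kappa(u,v)$, and at most $t$ summands. Let $D$ be two more than the total number of monomials in all the $M_\kappa$ and $\Lambda_l$.

Take $B,K,\Gamma,\varepsilon_0$ from Lemma 5. Put $P=(B!)^2$, choose a prime $p>B$, and let $\Omega=\mathbf Z[1/p]^m$.

Our array has rows $i=0,\dots,B$. Its countably many columns are the functions
$$\pi(i)=b+a(i-i_0)^2,\qquad a,b\in\Omega,\quad0\le i_0\le B.$$
These are affine in $\xi_i=(i,i^2)$. The *value* of the entry $(i,\pi)$ is $\pi(i)$.

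We shall build a sequence of *stages*. Each has a number $\delta>0$, maps $u(x),v(y)$ that make the $M_\kappa,\Lambda_l$ into kernels, and scales $w_1,w_2,\dots$. The following formal objects are the same at all stages.

- An *expression* is built from the $M_\kappa,\Lambda_l,\log w_j$ and rationals by $+,-,\cdot,\exp$.
- A *listed scale* is a finite product of the $w_j^{\pm1}$.
- An *exponent* is $\kappa\cdot\Lambda+\log w$, with $\kappa\in\mathbf Z^q$ and $w$ listed.
- A *sum* is $g=\sum_jM_je^{H_j}$ with at most $t$ summands. Each $H_j$ is an exponent, and each $M_j$ is an exponent or a listed scale times some $M_\kappa$.

All these $M_j$, and all $H_j$ minus constants, have rank at most $D$.

A *request* consists of a sum $g$, rationals $\rho_j$, and an entry, of value $z$ say. By Lemma 5(b), Lemma 8 applies to $g(x,y+\delta z)$ on the part of $I$ where
$$g\ne0,\quad|H_j-\rho_j|\le\varepsilon_0\ \text{ for all }j\qquad\text{at }(x,y+\delta z).$$
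To *serve* the $r$-th request, apply Lemma 8 with an error so small that the exceptional set has $\nu'$-measure at most $2^{-r-2}$. Translate the resulting scales by $\delta z$, and give them new names $w_j$.

New names create new requests. By dovetailing, enumerate all requests as $r=1,2,\dots$ so that each uses only earlier names. The number of scales and the constant $C$ for each request do not depend on the stage.

Enumerate also the columns and the expressions. Stage $N$ concerns the first $N$ expressions, the first $N$ requests, and finitely many columns, including the first $N$ and those named in these requests.1. Fix a small $\theta>0$. By Theorem 1, the sets $\{f>0\}$ for our expressions have VC dimension bounded in advance. Apply Lemma 7 to their translates by $\delta z$, for each value $z$ concerned, and take common refinements. Thus, whatever $\delta$ and the kernels may be, there are partitions with a number $k$ of parts fixed in advance, for which the parts of $x$ and $y+\delta z$ predict $f(x,y+\delta z)>0$ outside $\nu'$-measure $\theta$. Choose $\delta$ by Lemma 9 for this $k$ and $\theta$.

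2. Choose Borel roundings $x\mapsto\hat x$, $y\mapsto\hat y$ with finite ranges. Make them so fine that, for each value $z\notin\partial S$ concerned, rounding $x$ and $y+\delta z$ does not change whether $(y(x)+\delta z)/\delta\in S$, outside $\nu'$-measure $\theta$. The simulation on the finite sets $\{\hat x\}$ and $\{\hat y/\delta\}$ defines $u,v$.

3. Serve all requests, form the partitions of step 1, and draw $x_i,y_\pi$ by Lemma 9.

Consider the events that Lemma 9(c) fails, that a prediction or a rounding fails at an entry, or that the entry of one of the first $N$ requests is exceptional for it. Their total probability is at most $1/4+O_N(\theta)$. Take $\theta$ small, and fix an outcome in which none occurs.

Evaluate expressions at the entries $(x_i,y_\pi)$ and pass to a diagonal subsequence. All limits below are taken along it. We obtain four properties.

**(A)** At each entry, each expression has an eventually constant sign and a limit in $[-\infty,\infty]$. Both depend only on the value of the entry.

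For signs this follows from the predictions and Lemma 9(c). For limits, subtract rationals. We may therefore speak of signs and limits *at* $z\in\Omega$.

**(B)** If $z\notin\partial S$, the eventual signs at $z$ of the terms of $\Phi$ satisfy $\Phi$ exactly when $z\in S$.

**(C)** If a sum $g$ is eventually nonzero at $z$, and its $H_j$ have finite limits there, then $g/w$ has a finite nonzero limit at $z$ for some listed $w$.

To see this, take a request whose $\rho_j$ are close to those limits. One of its finitely many scales works infinitely often, and (A) applies.

**(D)** A listed scale has the same limit in $[0,\infty]$ at every $z$.

Indeed, rows $0,1$ contain a submatrix with values $\begin{pmatrix}z&z'\\z'&z\end{pmatrix}$, and the products of a scale along its two diagonals are equal.

### 2.6 Leading terms

**Lemma 10.** Let $\psi$ be a real function on a box in $\mathbf Z^m$ with at least $4B^3P$ points on each side. Suppose that $(c_0,\dots,c_B)\ne0$ and
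$$\sum_ic_i\,\psi\bigl(b+a(i-i_0)^2\bigr)=0$$
for all $a,b\in\mathbf Z^m$ and $0\le i_0\le B$ for which the arguments lie in the box. Then on each residue class modulo $P$, $\psi$ is a polynomial of degree less than $B$.

*Proof.* Choose $i_0$ with $c_{i_0}\ne0$, and put $d_i=(i-i_0)^2$. For each $i\ne i_0$ take a coordinate vector $e_i$. Suppose $b$ and $b+P\sum e_i$ lie in the box. For a set $T$ of these indices put
$$b_T=b+P\sum_{i\in T}e_i,\qquad a_T=a-\sum_{i\in T}(P/d_i)e_i.$$
In each coordinate, take $a$ to be $0$ or the corresponding coordinate of $\sum_i(P/d_i)e_i$, so that all $a_T$ point towards the farther face. The displacement $d_ia_T$ is at most $B^3P$ in each coordinate, so the hypothesis applies to $(b_T,a_T)$.

Sum these relations with signs $(-1)^{|T|}$. Term $i\ne i_0$ cancels, because its argument does not depend on whether $i\in T$. Hence every mixed difference of order $B$ and step $P$ inside the box vanishes. Newton's interpolation formula finishes the proof. □

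By a *coset* we mean a set $z_0+P^j\Omega$ with $z_0\in\Omega$. Every coset is dense in $\mathbf R^m$. A sum is *flat* on a coset if each of its $H_j$ converges there to a finite constant.

**Lemma 11.** If $g$ is flat on a coset, then on some subcoset either $g$ is eventually zero at every point, or $g/w$ converges to a nonzero polynomial for some listed $w$.

*Proof.* Suppose $g$ is eventually nonzero somewhere on the coset $z_0+P^j\Omega$. Exhaust the coset by nested finite boxes $Z_1\subset Z_2\subset\cdots$, where $Z_l$ has step $P^jp^{-l}$ and is large enough for Lemma 10. Let $Z_1$ contain a point where $g$ is eventually nonzero.

Apply (C) at all such points of $Z_l$. By (D), applied to ratios, one of the resulting scales dominates the others up to constants. Call it $w^{(l)}$. Then $\psi_l=\lim g/w^{(l)}$ is finite on $Z_l$ and not identically zero.

Take the columns whose values all lie in $Z_l$. By Lemma 5(a), the matrix $(\psi_l(\pi(i)))$ has rank at most $B$, so its $B+1$ rows are dependent. Since $p$ is prime to $P$, Lemma 10 says that $\psi_l$ is a polynomial of degree less than $B$ on each class modulo $P^{j+1}\Omega$.

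Each class meets $Z_1$ in a grid with at least $B$ points on each side. So $\psi_l$ is nonzero somewhere on $Z_1$, and $w^{(l)}/w^{(1)}$ has a finite limit. Thus $g/w^{(1)}$ converges on every $Z_l$ to a polynomial on each class, and these polynomials are determined by $Z_1$. Choose a class with a nonzero polynomial. □

### 2.7 Removing the re-encoding

**Theorem 12.** Let $n\ge\max(3m+1,2m+3)$ and $S\subseteq\mathbf R^m$. Suppose a $q$-exponential formula simulates $\mathcal C_n(S)$. Then there are real polynomials $Q_1,\dots,Q_q$ on $\mathbf R^m$, and finitely many functions
$$F_i\in\mathbf R[z,e^{Q_1(z)},\dots,e^{Q_q(z)}],$$
none identically zero, whose signs determine membership in $S$ outside $\partial S$ and their own zero sets.

*Proof.* We start with the coset $\Omega$ and pass to subcosets finitely often. Treat each term of $\Phi$ in turn. Write it as $\sum_Je^{H_J}g_J$, where the $H_J$ are exponents and the $g_J$ are flat sums with at most $t$ summands in total. Initially each *block* $J$ is one summand.

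Apply Lemma 11 to each $g_J$. Discard the blocks that vanish. For the others, move the scale into $H_J$, so that $g_J\to\psi_J$, a nonzero polynomial.

Each $H_J-H_{J'}$ is a flat sum with one summand. Lemma 11 and (D) leave three possibilities.

(i) It converges to a constant.

(ii) It converges to a nonconstant polynomial.

(iii) For some nonzero polynomial $Q_{JJ'}$, it tends to $\pm\infty$ with the sign of $Q_{JJ'}(z)$, wherever that is nonzero.

If (i) occurs with $J\ne J'$, merge the two blocks, using the flat sum $g_J+e^{H_{J'}-H_J}g_{J'}$, and start again. The number of blocks drops, so eventually (i) does not occur.

Now group together the blocks whose exponent differences have finite limits throughout the coset. For a group containing $J_0$, put
$$F=\sum_{J\text{ in the group}}\psi_J\exp\bigl(\lim(H_J-H_{J_0})\bigr).$$
The polynomials in the exponentials have nonconstant differences. Comparing growth along a generic line shows that $F\not\equiv0$.

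Take $z$ in the coset at which no $Q_{JJ'}$ and no $F$ vanishes. The signs of the $Q_{JJ'}(z)$ single out a group that dominates all others. The term divided by that group's $e^{H_{J_0}}$ tends to its $F(z)$. So these signs determine the eventual sign of the term. If no blocks remain, that sign is zero. By (B), the signs collected from all terms determine membership in $S$ on the final coset, off $\partial S$ and the zero sets. Density extends this to $\mathbf R^m$.

It remains to count exponentials. The exponents $\kappa\cdot\Lambda+\log w$ that converge to polynomials on the final coset form a group. By (D), the limit is constant when $\kappa=0$. Modulo constants, the limits therefore form a quotient of a subgroup of $\mathbf Z^q$, which has $q$ generators $Q_1,\dots,Q_q$. Multiply each $F$ by a monomial in the $e^{Q_l}$ to clear negative powers. □

*Corollary.* Suppose in addition that each point of $\partial S$ is a limit of interior points both of $S$ and of its complement. Then a nonzero function in $\mathbf R[z,e^{Q_1},\dots,e^{Q_q}]$ vanishes on $\partial S$.

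*Proof.* Near a point where $\prod F_i\ne0$, membership in $S$ is constant off $\partial S$. □

## 3 Application to sigmoidal networks

We combine the Corollary with Ax's theorem.

**Lemma 13.** Let $V\subset\mathbf R^m$ be a connected analytic hypersurface. Let $f_1,\dots,f_k$ be analytic on $V$ and linearly independent over $\mathbf Q$ modulo constants. Suppose that $\mathbf F=\mathbf R(f,e^f)$ contains the coordinates and has transcendence degree at most $k+m-1$. Then equality holds.

If a nonzero $F\in\mathbf R[z,e^{Q_1},\dots,e^{Q_q}]$ vanishes on $V$, so does a nonzero
$$F'\in\mathbf R[z,e^{\pm Q'_1},\dots,e^{\pm Q'_r}],\qquad r\le q,$$
where each polynomial $Q'_l$ agrees on $V$ with a rational combination of the $f_i$ plus a constant.

*Proof.* The $df_i$ have generic rank $m-1$, so Theorem 3 gives equality.

Consider the free abelian group generated by the $Q_l$ modulo constants. The elements with the stated property form a saturated subgroup. Extend a basis $Q'_1,\dots,Q'_r$ of it to a basis of the group.

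Apply Theorem 3 to the $f_i$ and the additional basis elements, which belong to $\mathbf F$. It shows that the exponentials of the latter are algebraically independent over $\mathbf F$. The $e^{Q'_l}$ are algebraic over $\mathbf F$. So, writing $F$ as a Laurent polynomial in the additional exponentials, every coefficient vanishes on $V$. Take a nonzero coefficient. □

### 3.1 One hidden layer

**Theorem 14.** Let $h\ge2$ and $n\ge3h+1$. The class
$$c_0+\sum_{k=1}^hc_k\,\sigma(a_k\cdot x+b_k)>0,\qquad x\in\mathbf R^n,$$
with all coefficients programmable, has exponential rank exactly $h$.

*Proof.* Clearing denominators gives an $h$-exponential formula.

For the lower bound, the class contains $\mathcal C_n(S)$ with $S=\{z\in\mathbf R^h:\sum\sigma(z_k)>1/2\}$. Its boundary $V$ is analytically isomorphic to an open simplex, and has normal $(\sigma'(z_k))_k$. Letting all coordinates but one tend to $-\infty$, we see that the normals span $\mathbf R^h$. Hence $V$ lies in no hyperplane, and no nonzero vector is everywhere tangent to it.

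The $e^{z_k}$ satisfy an algebraic relation on $V$, so Lemma 13 applies with $f=z$. The equality in it shows that $z_1,\dots,z_h$ are algebraically independent over $\mathbf R(e^z)$.

Suppose $q<h$ exponentials suffice. The Corollary and Lemma 13 give a nonzero $F'$ vanishing on $V$. By the independence of the $z_k$, each $Q'_l$ is a rational linear form plus a constant on all of $\mathbf R^h$. By their independence over $\mathbf R(e^z)$, every coefficient of $F'$, viewed as a polynomial in $z$, vanishes on $V$.

A nonzero coefficient is an analytic function of fewer than $h$ linear forms, so it is invariant under translation along some line. That line is transversal to $V$ somewhere. The coefficient then vanishes on an open set, a contradiction. □

*Note.* A network of [KM95] with fewer than $h$ sigmoid nodes, none feeding into another, is a formula with fewer than $h$ unnested exponentials. So it cannot simulate this class, whatever its number of inputs and weights and whatever the degrees of its polynomial labels.

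### 3.2 Two hidden layers

**Theorem 15.** For $n\ge7$ real inputs, the fully connected network with two hidden layers of two sigmoid units and a linear threshold output has infinite exponential rank.

*Proof.* Put $\varphi=\sigma\circ\sigma$ and $S=\{z\in\mathbf R^2:z_2>\varphi(z_1)\}$. On finite sets of inputs and weights, $\mathcal C_n(S)$ is reproduced by
$$\frac{\varphi(\varepsilon z_2)-\varphi(0)}{\varepsilon\varphi'(0)}-\varphi(z_1)-\gamma>0,\qquad z=y(x),$$
if first $\gamma>0$ and then $\varepsilon>0$ are small enough. The network computes this inequality. Hence a formula simulating the network also simulates $\mathcal C_n(S)$.

On $V=\partial S$ take $f_1=z_1$ and $f_2=\sigma(z_1)$. Then $\mathbf R(f,e^f)=\mathbf R(z_1,\sigma(z_1),z_2)$. Lemma 13 applies and shows that these three generators are algebraically independent.

Suppose the exponential rank is finite, and take $F'$ from the Corollary and Lemma 13. Each $Q'_l(z_1,z_2)$ equals $r_1z_1+r_2\sigma(z_1)+c$ on $V$, with $r_1,r_2$ rational. Independence forces $r_2=0$ and $Q'_l=r_1z_1+c$ identically. Thus $F'$ gives a nontrivial algebraic relation on $V$ among $z_1$, $z_2$ and $e^{z_1/d}$, for some integer $d\ge1$. This contradicts the same independence. □

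*Note.* We leave open whether nested exponentials in the simulating formula can lower the count in Theorem 14, and whether fewer inputs suffice in either theorem.

## References

- [A71] J. Ax, On Schanuel's Conjectures, Annals of Mathematics **93** (1971), pp. 252–268.
- [BW96] P. L. Bartlett and R. C. Williamson, The VC Dimension and Pseudodimension of Two-Layer Neural Networks with Discrete Inputs, Neural Computation **8** (1996), pp. 625–628.
- [BES02] S. Ben-David, N. Eiron and H. U. Simon, Limitations of Learning via Embeddings in Euclidean Half Spaces, J. Machine Learning Research **3** (2002), pp. 441–461.
- [BJ26] M. Bun and M. Juvekar, UPP$^{\mathrm{cc}}$ is Not Closed Under Intersection, arXiv:2610.37634, 2026.
- [DD88] J. Denef and L. van den Dries, $p$-adic and Real Subanalytic Sets, Annals of Mathematics **128** (1988), pp. 79–138.
- [D78] R. M. Dudley, Central Limit Theorems for Empirical Measures, Annals of Probability **6** (1978), pp. 899–929.
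- [F02] J. Forster, A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity, J. Computer and System Sciences **65** (2002), pp. 612–625.
- [FK99] A. Frieze and R. Kannan, Quick Approximation to Matrices and Applications, Combinatorica **19** (1999), pp. 175–220.
- [GJ95] P. Goldberg and M. Jerrum, Bounding the Vapnik–Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers, Machine Learning **18** (1995), pp. 131–148.
- [HHPTZ22] H. Hatami, P. Hatami, W. Pires, R. Tao and R. Zhao, Lower Bound Methods for Sign-Rank and Their Limitations, Proc. APPROX/RANDOM, 2022.
- [KM95] M. Karpinski and A. Macintyre, Polynomial Bounds for VC Dimension of Sigmoidal Neural Networks, Technical Report TR-95-001, 1995.
- [KS97] P. Koiran and E. D. Sontag, Neural Networks with Quadratic VC Dimension, J. Computer and System Sciences **54** (1997), pp. 190–198.
- [L92] M. C. Laskowski, Vapnik–Chervonenkis Classes of Definable Sets, J. London Math. Society **45** (1992), pp. 377–384.
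- [LS10] L. Lovász and B. Szegedy, Regularity Partitions and the Topology of Graphons, in An Irregular Mind, Springer, 2010.
- [PW90] L. Pitt and M. K. Warmuth, Prediction-Preserving Reducibility, J. Computer and System Sciences **41** (1990), pp. 430–467.
- [W25] E. Walsberg, Trace Definability I: Preservation and Characterizations, arXiv:2504.05566, 2025.
- [W96] A. J. Wilkie, Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function, J. American Math. Society **9** (1996), pp. 1051–1094.
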